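# Distributed High-Dimensional Quantile Regression: The Cube-Root Barrier for Estimation and Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for distributed sparse quantile regression combine a pooled gradient with a kernel Hessian from one machine. When the error may depend on the covariates, their guarantees improve by a factor of only about $n^{-1/3}$ per round, where $n$ is the local sample size. We prove that this exponent is optimal and find the exact dependence on the sparsity $s$. Let the dimension $p$ be a sufficiently large power of the total sample size $N$. After $t$ rounds of aggregation, the minimax $\ell_2$-error is of order
$$\sqrt{s\log p/N}+(s\log p/n)^{1/2+t/3}.$$
For $s\le n^r$ with $r<1/3$, the smallest signal that permits support recovery is of order
$$\sqrt{\log p/N}+s^{-1/3}(s\log p/n)^{1/2+t/3}.$$
The lower bounds allow arbitrary local computation, interactive short messages, and about $n^{2/3}$ weighted sums of covariate vectors per round. One gradient per round attains them. They hold for standard Gaussian covariates, for which independent errors would permit quadratic convergence.

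## 1. Introduction

Quantile regression is often chosen because the noise is heteroscedastic. In distributed sparse problems, this feature appears to have a cost. For errors independent of the covariates, Chen et al. (2020) reduce the estimation error by about $n^{-1/2}$ in each round of gradient aggregation. Wang and Shen (2024) remove the independence assumption. Up to logarithms, their bound after $t$ rounds is
$$\sqrt{s/N}+s^{(5t+3)/6}\,n^{-(2t+3)/6},$$
so a round gains only $s^{5/6}n^{-1/3}$. The cube root enters through the bandwidth of a local kernel Hessian, and could be a defect of that device.

This raises three questions. *Can another way of choosing and using the aggregates beat the cube root? What are the correct powers of $s$ in the error and in the beta-min condition? Does dependence between errors and covariates force additional rounds?* We answer all three for a class of protocols that contains both methods.

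**Lower bounds.** No protocol in the class contracts faster than $(s\log p/n)^{1/3}$ per round (Theorem 3.7). Supplying the pooled Hessian columns of the current active set does not help. Theorem 3.9 gives the corresponding necessary beta-min condition. The data are i.i.d., the aggregates are exact, and no span condition is imposed.

**Matching upper bounds.** A sample-split Newton iteration attains both limits up to constants (Theorems 3.6 and 3.8). It improves the round-dependent terms of Wang and Shen by $s^{t/2}$ for estimation and by $s^{(3t-1)/6}$ for support recovery.

**The cost of heteroscedasticity.** With $(n/(s\log p))^\gamma$ machines and standard Gaussian covariates, the pooled rate requires $t\ge3\gamma/2$ rounds. With the same covariates and independent errors, $t\ge\log_2(1+\gamma)$ suffices.

### 1.1 Related Work

**Distributed quantile regression.** Volgushev et al. (2019) determine how many machines one-shot averaging tolerates. Iterative methods descend from Shamir et al. (2014) and Jordan et al. (2019). Tan, Battey and Zhou (2022) allow heteroscedastic errors. They obtain the contraction factor $(p/n)^{1/3}$ as an upper bound in low dimensions, and also treat the sparse case. Chang et al. (2026) shorten the messages by signed voting. We know of no earlier lower bound on the progress per round in this problem.

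**Communication lower bounds.** Zhang et al. (2013), Shamir (2014) and Braverman et al. (2016) bound the number of bits needed for estimation. The last two show that a hidden coordinate is hard to find with far fewer than $p$ bits. A single gradient already exceeds that budget. Arjevani and Shamir (2015) bound the number of rounds using chain functions in the style of Nesterov (2004). They impose a span condition, and note that their construction does not apply to randomly partitioned data.

We borrow the ideas of a chain and of a hidden coordinate. The new ingredients are a chain carried entirely by the conditional density (Proposition A.3), and a hidden-coordinate bound that survives exact aggregation (Lemma A.2).

### 1.2 Notations

We write $|\cdot|_q$ for the vector $\ell_q$-norm, $\|\cdot\|_{op}$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. The orthogonal projection onto $\mathcal L$ is $P_{\mathcal L}$. Positive constants $c,C$ depend only on $\tau$, $t$ and the constants in the assumptions. "With high probability" means with probability tending to one, uniformly over the model class.

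## 2. Methodology

### 2.1 The Linear Quantile Model

We observe $N=mn$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ with
$$Y=X^{\mathrm T}\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau .$$
The support $S$ of $\beta^*$ has at most $s$ elements. Machine $k$ holds the $n$ observations indexed by $\mathcal M_k$, and machine 1 is central. Let $\mathbf X\in\mathbb R^{N\times p}$ be the design matrix and $\mathbf y$ the response vector. Let $f(\cdot\mid X)$ be the conditional density of $\varepsilon$, and let $H=\mathbb E\{f(0\mid X)XX^{\mathrm T}\}$.

### 2.2 Aggregation Protocols

In a **$(t,K,B)$-protocol**, every machine sees its own data, the central machine's data, all of $\mathbf y$, a public random seed and a public board. In particular, broadcasts from the center are free. The board and the seed determine which of two operations comes next.

1. **Write.** A machine selected by the board appends one bit, which is any measurable function of everything it has seen. At most $B$ bits are written in total.
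2. **Aggregate.** The board determines a matrix $W\in\mathbb R^{N\times K}$, and all machines receive $W^{\mathrm T}\mathbf X$ exactly. This is one *round*. There are $t$ rounds, and they are not charged to $B$.

The center finally outputs any function of what it has seen.

A pooled subgradient $N^{-1}\sum_i X_i(1\{Y_i\le X_i^{\mathrm T}\beta\}-\tau)$ takes one round with $K=1$, together with $N$ bits to announce the indicators. Smoothed gradients and pooled Hessian–vector products are also aggregates, once their weights are rounded to finitely many bits. Sparse local fits and votes can be written on the board.

**Remark 2.1.** In the notation of Wang and Shen (2024), $z_N-\widehat D_h\widehat\beta$ is exactly the negative pooled subgradient at $\widehat\beta$. Their global bandwidth $h$ therefore cancels from the update, and their estimator is computed by a $(t,1,tN)$-protocol.

### 2.3 Newton-type Estimation with Two Local Bandwidths

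Put $b_d=(d\log p/n)^{1/3}$ and
$$R_g=\sqrt{\frac{s\log p}{N}}+b_s^{\,g+3/2},\qquad L_t=\sqrt{\frac{\log p}{N}}+b_1b_s^{\,t+1/2}.$$
Thus $R_t$ and $L_t$ are the two rates in the abstract. The following procedure uses the update of Wang and Shen with fresh data in each round and smaller penalties.

> **Algorithm 1.**
>
> 1. Each machine splits its data into folds $0,\dots,t$ of size $\lfloor n/(t+1)\rfloor$.
> 2. The center computes the $\ell_1$-penalized quantile regression estimator $\widehat\beta_0$ on its fold 0, with penalty $\lambda_0$.
> 3. For $g=1,\dots,t$, let $\widehat G$ be the average of $X_i(1\{Y_i\le X_i^{\mathrm T}\widehat\beta_{g-1}\}-\tau)$ over fold $g$ of all machines. Let $\widehat D$ be the average of $(2b)^{-1}1\{|Y_i-X_i^{\mathrm T}\widehat\beta_{g-1}|\le b\}X_iX_i^{\mathrm T}$ over fold $g$ of the center. Set
> $$\widehat\beta_g\in\arg\min_\beta\ \widehat G^{\mathrm T}\beta+\tfrac12(\beta-\widehat\beta_{g-1})^{\mathrm T}\widehat D(\beta-\widehat\beta_{g-1})+\lambda_g|\beta|_1 .$$
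>
> *Estimation tuning:* $b=b_s$ and $\lambda_g=C_gR_g/\sqrt s$.
>
> *Selection tuning:* the same, except that the last round uses $b=b_1$ and $\lambda_t=C_tL_t$.

The constants $C_0,\dots,C_t$ are chosen sufficiently large, in this order. Algorithm 1 is a $(t,1,N)$-protocol.

## 3. Statistical Guarantees

Fix $t\ge1$, $\tau\in(0,1)$, $\alpha\in(0,1]$, and a constant $M$ that is sufficiently large in terms of $\tau$.

**Assumption 3.1.** Almost surely, $f(\cdot\mid X)$ is $M$-Lipschitz and $M^{-1}\le f(0\mid X)\le M$.

**Assumption 3.2.** For all unit vectors $v$, $\|v^{\mathrm T}X\|_{\psi_2}\le M$ and $\mathbb E(v^{\mathrm T}X)^2\ge M^{-1}$.

**Assumption 3.3.** $\|H_{S^c\times S}H_{S\times S}^{-1}\|_\infty\le1-\alpha$ and $\|H_{S\times S}^{-1}\|_\infty\le M$.

**Assumption 3.4.** We let $n\to\infty$ with $N\le n^\nu$, $n\le p\le n^\nu$ and $t+1\le s\le n^r$, for fixed $\nu$ and $r<1$.

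**Assumption 3.5.** $2N\le B\le p^{1-\eta}/(s^2m)$ for a fixed $\eta>0$.

Assumptions 3.1–3.3 correspond to the distributional conditions of Wang and Shen, with their factor $\|H_{S\times S}^{-1}\|_\infty$ kept bounded. Their theory takes $r<1/3$. Assumption 3.5 is needed only for the lower bounds. When $r<1/3$, it admits $B\asymp N$ as soon as $p\ge N^{2+c}$. When $p\ge N^5$, it admits the $O(Ns\log N)$ bits needed to request $s$ pooled Hessian columns in each round.

We begin with estimation.

**Theorem 3.6.** *Under Assumptions 3.1, 3.2 and 3.4, Algorithm 1 with the estimation tuning satisfies $|\widehat\beta_t-\beta^*|_2\le CR_t$ with high probability.*

**Theorem 3.7.** *Let Assumptions 3.4 and 3.5 hold, let $K\le s^{1/3}(n/\log p)^{2/3}$, and let $n$ be large. For every $(t,K,B)$-protocol there is a distribution with $X\sim N(0,I_p)$, satisfying Assumptions 3.1–3.3, under which*
$$\mathbb P\big(|\widehat\beta-\beta^*|_2\ge cR_t\big)\ge\tfrac12 .$$

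Hence $t$ rounds attain the pooled rate if and only if $m\lesssim(n/(s\log p))^{2t/3}$. We next consider support recovery.

**Theorem 3.8.** *Under Assumptions 3.1–3.4 with $r<1/3$, Algorithm 1 with the selection tuning satisfies $\operatorname{supp}(\widehat\beta_t)\subseteq S$ and $|\widehat\beta_t-\beta^*|_\infty\le CL_t$ with high probability. It therefore recovers $S$ whenever $\min_{j\in S}|\beta_j^*|>CL_t$.*

**Theorem 3.9.** *Let Assumptions 3.4 and 3.5 hold with $r<1/3$, let $K\le(n/\log p)^{2/3}$, and let $n$ be large. For every $(t,K,B)$-protocol there is a distribution with $X\sim N(0,I_p)$, satisfying Assumptions 3.1–3.3 and $\min_{j\in S}|\beta_j^*|\ge cL_t$, under which $\mathbb P(\widehat S\ne S)\ge1/2$.*

The pooled beta-min condition is thus attainable if and only if $ms^{1/3}\lesssim(n/(s\log p))^{2t/3}$. Support recovery can take more rounds than estimation.

Both lower bounds hide $t+1$ blocks of coefficients of geometrically decreasing size. Consecutive blocks are linked by a perturbation of the density near the target quantile. A Lipschitz perturbation of width $b$ can have height of order $b$, so one machine holds about $nb^3$ units of information about it. Locating a block of $d$ coordinates requires about $d\log p$ units. This balance gives $b_d$. Pooled sums can follow the links, but only one link per round.

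The next result shows that the barrier comes from dependence between $\varepsilon$ and $X$.

**Proposition 3.10.** *Under the conditions of Theorem 3.6, suppose that $\varepsilon$ is independent of $X$, and put $a_n=\sqrt{s\log p/n}$. Some $(t,1,2N)$-protocol has error at most $C(\sqrt{s\log p/N}+a_n^{t+1})$ with high probability. If $\Sigma=\mathbb EXX^{\mathrm T}$ is known, $a_n^{t+1}$ may be replaced by $a_n^{2^t}$.*

**Remark 3.11.** The limit $K\le nb_s/\log p$ in Theorem 3.7 is sharp up to the logarithm. A matrix $\widehat D$ built from $n_*\gg n$ observations, with bandwidth $b_*=(s\log p/n_*)^{1/3}$, involves only $O(n_*b_*)$ rows of $\mathbf X$. Each row can be fetched as one aggregated vector. The proof of Theorem 3.6 then gives the contraction factor $b_*+a_n=o(b_s)$. In particular, our lower bounds do not cover a center that receives an arbitrary separate $p$-vector from each of $m\gg nb_s$ machines.

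## 4. Conclusion

For aggregation protocols in high dimensions, the power of $n$ in the bounds of Wang and Shen (2024) is optimal for every fixed number of rounds. Their powers of $s$ can be reduced to those in $R_t$ and $L_t$, and no further. We have not determined the beta-min threshold for $s\ge n^{1/3}$, or the rates when $p$ is too small for Assumption 3.5. Sums of arbitrary nonlinear $p$-dimensional messages are also outside our model.

## A. Proof of the Main Results

### A.1 Some Technical Lemmas

Let $Q_0=N(0,I_N)$. For a probability density $\Phi$ relative to $Q_0$ and a subspace $\mathcal L$, write
$$\Phi_{\mathcal L}(x)=\int\Phi(P_{\mathcal L}x+P_{\mathcal L^\perp}x')\,Q_0(dx').$$
This is the likelihood ratio of the projection onto $\mathcal L$. The first lemma adapts an entropy argument of Bobkov and Götze (1999).

**Lemma A.1.** *Let $\log\Phi$ be smooth and bounded with bounded gradient, and let $\xi\sim\Phi Q_0$. For $q\ge2$,*
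$$\mathbb E\,\Phi_{\mathcal L}(\xi)^{q-1}\le\mathbb E\exp\{q^3|P_{\mathcal L}\nabla\log\Phi(\xi)|_2^2\}.$$

*Proof.* Put $F=\log\Phi_{\mathcal L}$. The left side equals $A=\int e^{qF}dQ_0$. Let $Q_1=e^FQ_0$ and $Q_q=e^{qF}Q_0/A$. Direct calculation gives
$$\log A=(q-1)\mathrm{KL}(Q_q\|Q_0)-q\,\mathrm{KL}(Q_q\|Q_1).$$
The Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(Q_q\|Q_0)\le\frac{q^2}2\int|\nabla F|_2^2\,dQ_q$. By the variational formula for relative entropy and Jensen's inequality,
$$\log A\le q\Big\{\int q^2|\nabla F|_2^2\,dQ_q-\mathrm{KL}(Q_q\|Q_1)\Big\}\le\log\int e^{q^3|\nabla F|_2^2}dQ_1 .$$
The projection onto $\mathcal L$ has the same law under $Q_1$ and $\Phi Q_0$. Moreover, $\nabla F(\xi)=\mathbb E\{P_{\mathcal L}\nabla\log\Phi(\xi)\mid P_{\mathcal L}\xi\}$. Conditional Jensen finishes the proof. ∎

Blackboard lower bounds usually rely on the machines being independent given the transcript. Conditioning on a sum destroys this property. We recover a form of it by splitting the sums along a tree, as in the multiwavelet construction of Alpert (1993).

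Take a full binary tree of depth $\lceil\log_2m\rceil$ whose leaves are the machines. Add a node $o$ above its root, giving $2m$ nodes in total. Write $u\prec v$ if $u$ is a proper ancestor of $v$. For $v\ne o$, let $\mathcal M_v$ be the rows held by the leaves at or below $v$. Given a subspace $\mathcal W\subseteq\mathbb R^N$, put $\mathcal W_v=\{w1_{\mathcal M_v}:w\in\mathcal W\}$ and
$$\mathcal D_v=\begin{cases}\mathcal W,&v=o,\\(\mathcal W_{v'}\oplus\mathcal W_{v''})\ominus\mathcal W_v,&v\text{ has children }v',v'',\\ \mathbb R^{\mathcal M_v}\ominus\mathcal W_v,&v\text{ is a leaf}.\end{cases}$$
Induction from the leaves gives the orthogonal decomposition $\mathbb R^{\mathcal M_v}=\mathcal W_v\oplus\bigoplus_{u\succeq v}\mathcal D_u$. Hence $\mathbb R^N=\bigoplus_v\mathcal D_v$.

Let $\mathcal L_v=\bigoplus_{u\preceq v}\mathcal D_u$. Since $\mathcal W_{v'}\oplus\mathcal W_{v''}=\mathcal W_v+\mathcal W_{v'}$, every leaf $k$ satisfies
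$$\mathcal L_k=\mathbb R^{\mathcal M_k}+\sum_{o\prec u\preceq k}\mathcal W_u\ \supseteq\ \mathbb R^{\mathcal M_k}+\mathcal W.\tag{1}$$

**Lemma A.2.** *Let $G\in\mathbb R^{N\times p'}$ have i.i.d. standard normal entries, and let $\Pi(G)$ take at most $2^B$ values. Suppose that each value $\pi$ has a subspace $\mathcal W(\pi)$ such that*
$$\{\Pi(G)=\pi\}=\bigcap_{k=1}^mA_k(\pi),$$
*where $A_k(\pi)$ is determined by $P_{\mathcal W(\pi)}G$ and the rows $\mathcal M_k$ of $G$.*

*Independently draw a uniform index $J$ and a vector $\xi\sim\Phi Q_0$. Let $G'$ be $G$ with column $J$ replaced by $\xi$. Call $(\pi,x)$ good if $\max_v\Phi_{\mathcal L_v(\pi)}(x)\le\Lambda$. Then every measurable $[0,1]$-valued function $\psi$ satisfies*
$$\mathbb E\,\psi(\Pi(G'),J,\xi)\ge\mathbb E\big[\psi(\Pi(G),J,\xi)\,1\{(\Pi(G),\xi)\text{ good}\}\big]-\Lambda\sqrt{mB/p'}.$$

*Proof.* Fix $\pi$ with $w_\pi=\mathbb P(\Pi(G)=\pi)>0$, and let $\mathbb P_\pi$ be the conditional law of $G$.

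*Step 1: factorization.* Before conditioning, the matrices $G_v=P_{\mathcal D_v}G$ are independent. By (1), $A_k(\pi)$ depends only on $G_{\preceq k}=(G_u)_{u\preceq k}$. Define
$$U_v=\mathbb P\Big(\bigcap_{\text{leaves }k\succeq v}A_k(\pi)\,\Big|\,G_{\preceq v}\Big),\qquad\bar U_v=\mathbb E(U_v\mid G_{\prec v}),\qquad\varphi_v=U_v/\bar U_v,$$
with $0/0=1$. At a non-leaf $v$, independence shows that $U_v$ is the product of the $\bar U_u$ over its children $u$. So $\prod_v\varphi_v$ telescopes to $1/w_\pi$ almost surely on $\{\Pi=\pi\}$. This product is also a probability density, and is therefore the density of $\mathbb P_\pi$.

Thus $\mathbb P_\pi$ generates the matrices from the top down: given its ancestors, $G_v$ has density $\varphi_v$ relative to the Gaussian law. Let $\varphi_{v,j}$ be the corresponding marginal density of its $j$th column, and put $E_{v,j}=\mathbb E_\pi\log\varphi_{v,j}$. Relative entropy with respect to a product measure is superadditive, so
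$$\sum_{v,j}E_{v,j}\le\sum_v\mathbb E_\pi\log\varphi_v=\log(1/w_\pi).\tag{2}$$

*Step 2: making one column Gaussian.* Fix $j$ and write $x$ for column $j$ of $G$. Define a second top-down law $\widetilde{\mathbb P}$. At node $v$, first draw $P_{\mathcal D_v}x$ as a fresh standard Gaussian on $\mathcal D_v$. Then draw the other columns of $G_v$ with density $\varphi_v/\varphi_{v,j}$.

Under $\widetilde{\mathbb P}$, we have $x\sim Q_0$, and $P_{\mathcal L_v^\perp}x$ is independent of $G_{\preceq v}$ for every $v$. Also $d\mathbb P_\pi/d\widetilde{\mathbb P}=\prod_v\varphi_{v,j}$. Put
$$\Psi(x)=\psi(\pi,j,x)\,1\{(\pi,x)\text{ good}\}\,\Phi(x).$$
The independence just noted gives
$$\widetilde{\mathbb E}\{\Psi(x)\mid G_{\preceq v}\}\le\Phi_{\mathcal L_v}(x)1\{\Phi_{\mathcal L_v}(x)\le\Lambda\}\le\Lambda.$$

For nonnegative numbers $a_v$,
$$1-\prod_va_v\le\sum_v(1-a_v)_+\prod_{u\prec v}a_u .$$
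To see this, replace each $a_v$ by $\min(a_v,1)$ and telescope in an order that lists ancestors first. Consequently,
$$\int\Psi\,dQ_0-\mathbb E_\pi\Psi(x)\le\Lambda\sum_v\widetilde{\mathbb E}\Big[(1-\varphi_{v,j})_+\prod_{u\prec v}\varphi_{u,j}\Big].$$
The product over $u\prec v$ restores the $\mathbb P_\pi$-law of $G_{\prec v}$. The $v$th expectation is therefore the mean total variation distance between the conditional law of $P_{\mathcal D_v}x$ and the Gaussian law. By Pinsker's inequality it is at most $\sqrt{E_{v,j}/2}$.

*Step 3: averaging.* By (2) and Cauchy–Schwarz, the average of this bound over $j$ is at most $\Lambda\sqrt{m\log(1/w_\pi)/p'}$. Averaging over $\pi$ gives at most $\Lambda\sqrt{mB/p'}$. The same average of $\int\Psi\,dQ_0$ is the expectation on the right side of the lemma. The average of $\mathbb E_\pi\Psi(x)$ is at most the left side. ∎

### A.2 The Hard Distributions

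Call a quantity *negligible* if it is $O(\exp(-n^c))$. By Assumption 3.4, polynomial factors in $N$ and $p$ preserve this property.

Put $T=t+1$. Take disjoint blocks $S_1,\dots,S_T\subset\{1,\dots,p\}$ of sizes $d_1=\dots=d_t=\lfloor s/T\rfloor$ and
$$d_T=\lfloor s/T\rfloor\ \text{ for Theorem 3.7},\qquad d_T=1\ \text{ for Theorem 3.9}.$$
Let $X\sim N(0,I_p)$, $u_l=d_l^{-1/2}1_{S_l}$ and $Z_l=u_l^{\mathrm T}X$. The widths $h_l=b_{d_l}$ are nonincreasing in $l$ and tend to zero.

Fix a small constant $c_0\in(0,1)$. Constants $C$ in this subsection do not depend on $c_0$. Define
$$\theta_1=c_0h_1^{3/2},\qquad\theta_l=c_0h_l\theta_{l-1}\quad(2\le l\le T),\qquad\beta^*=\sum_l\theta_lu_l .$$
The ratio $h_T/h_1^{3/2}$ equals $h_1^{-1/2}$ in the first case and $(d_1b_1)^{-1/2}$ in the second. The respective conditions on $r$ therefore give
$$h_T/|\theta|_2\ge n^c.\tag{3}$$

Set $\mu_{T+1}=h_{T+1}=\theta_{T+1}=0$, and define $\mu_l=c_0h_l(1-c_0h_{l+1}\mu_{l+1})$ for $l=T,\dots,2$. Then $0<\mu_l\le c_0h_l$ and
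$$\theta_l=\mu_l\theta_{l-1}+\mu_{l+1}\theta_{l+1}\qquad(2\le l\le T).\tag{4}$$

Let $\sigma(z)=\sqrt e\sin z$. This function is odd and bounded, and $\mathbb EZ_1\sigma(Z_1)=1$. Define $\omega_0=\omega_1=1$ and
$$\omega_l(z)=\omega_{l-1}(z)-\mu_l\,\sigma(z_{l-1})\sigma(z_l)\,\omega_{l-2}(z).$$
Equivalently, $\omega_l$ is a sum over the matchings of the path $1,\dots,l$. Each edge $\{j-1,j\}$ of a matching contributes the factor $-\mu_j\sigma(z_{j-1})\sigma(z_j)$.

Choose a Lipschitz density $f_0$ with $\tau$-quantile zero that equals a constant $\kappa>0$ on $[-2,2]$. Let $\zeta$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Put $\chi(y)=y\zeta(y)$ and
$$\ell(y,z)=1+\sum_{l=2}^T\chi'(y/h_l)\{\omega_l(z)-\omega_{l-1}(z)\}-\zeta'(y)\,\omega_T(z)\,h_T\,\chi(\theta^{\mathrm T}z/h_T).\tag{5}$$
The function $\ell-1$ is uniformly $o(1)$. As a function of $y$, it is supported in $[-2,2]$ and integrates to zero. So $f_0(y)\ell(y,z)$ is a conditional density.

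Under the *auxiliary law*, $Y$ has density $f_0(\cdot)\ell(\cdot,Z)$ given $X$. The *hard law* is the same, except that on $\{|\theta^{\mathrm T}Z|>h_T\}$ it uses the density $f_0(\cdot-\theta^{\mathrm T}Z)$. By (3), the two laws of the full sample are at negligible total variation distance.

**Proposition A.3.** *For small $c_0$ and large $n$, the following hold.*

*(i) The hard law has conditional $\tau$-quantile $X^{\mathrm T}\beta^*$ and satisfies Assumptions 3.1–3.3.*

*(ii) Under the auxiliary law, $\mathbb E\,|\mathbb E(Z_l\mid Y,Z_1,\dots,Z_{l-2})|$ is negligible for $2\le l\le T$.*

*(iii) For all $y,z,l$,*
$$|\partial\ell(y,z)/\partial z_l|^2\le Cc_0^2h_l^3\big(1+h_l^{-1}1\{|y|\le2h_l\}\big).$$

*Proof.* (i) Suppose $|y|\le h_T$ and $|\theta^{\mathrm T}z|\le h_T$. Integrating (5) shows that the conditional distribution function is
$$\tau+\kappa\{y+y(\omega_T-1)-\omega_T\theta^{\mathrm T}z\}=\tau+\kappa\,\omega_T(z)(y-\theta^{\mathrm T}z).$$
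So the quantile is $\theta^{\mathrm T}z$, and the density there is $\kappa\omega_T(z)=\kappa+o(1)$. For the remaining $z$, the quantile is correct by definition and the density there is $\kappa$. The Lipschitz condition follows from $|\partial_y\ell|\le C\sum_l\mu_l/h_l+Ch_T\le1$.

Since $f(0\mid X)$ depends only on $X_S$, we have $H_{S^c\times S}=0$. The matching expansion gives, up to negligible entries,
$$H=\kappa\Big\{I_p-\sum_{l=2}^T\mu_l(u_{l-1}u_l^{\mathrm T}+u_lu_{l-1}^{\mathrm T})\Big\}.$$
The sum has row norm at most $2\sum_l\mu_l\sqrt{d_{l-1}/d_l}=o(1)$. Hence $\|H_{S\times S}^{-1}\|_\infty\le2/\kappa$.

(ii) Let $\mathbb E'$ integrate $z_{l-1},\dots,z_T$ against the standard Gaussian law. A term in the matching expansion vanishes under $\mathbb E'$ if it is odd in one of these variables. A matching that covers $l$ also covers $l-1$ or $l+1$. Therefore $\mathbb E'z_l\omega_j=0$ for every $j$.

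The same parity argument gives
$$\mathbb E'z_l^2\omega_T=\omega_{l-2},\qquad\mathbb E'z_lz_{l-1}\omega_T=-\mu_l\omega_{l-2},\qquad\mathbb E'z_lz_{l+1}\omega_T=-\mu_{l+1}\omega_{l-2},$$
where the last identity is omitted for $l=T$. For all other $j$, $\mathbb E'z_lz_j\omega_T=0$. By (4), $\mathbb E'z_l\omega_T\theta^{\mathrm T}z=0$. It follows that
$$\mathbb E'z_l\ell(y,z)=\zeta'(y)\,\mathbb E'\big[z_l\omega_T\{\theta^{\mathrm T}z-h_T\chi(\theta^{\mathrm T}z/h_T)\}\big].$$
By Bayes' formula, the quantity in (ii) is the integral of $|\mathbb E'z_l\ell|$ against $f_0(y)\,dy$ and the Gaussian law of $z_1,\dots,z_{l-2}$. It is thus at most $C\,\mathbb E[|Z_l|\,|\theta^{\mathrm T}Z|\,1\{|\theta^{\mathrm T}Z|>h_T\}]$, which is negligible by (3).

(iii) The difference $\omega_j-\omega_{j-1}$ depends on $z_l$ only if $j\ge l$. In that case its derivative is at most $C\mu_j\le Cc_0h_l$ in absolute value, and $\chi'(y/h_j)$ vanishes for $|y|>2h_l$. The last term of (5) has derivative at most $C(c_0h_l^2+\theta_l)$. Finally, $\theta_l\le c_0h_l^{3/2}$. For $l=1$ this is the definition. For $l\ge2$ it follows from $\theta_{l-1}\le h_T\le h_l$. ∎

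We now work under the auxiliary law. Put $s_l=d_1+\dots+d_l$, with $s_l=0$ for $l\le0$. List the relevant columns of $\mathbf X$, block by block, as $\xi_1,\dots,\xi_{s_T}\in\mathbb R^N$. Let $\Phi^a$ be the conditional density of $\xi_a$ given $(\mathbf y,\xi_{<a})$, relative to $Q_0$. Set $\Lambda=p^{\eta/4}$.

**Proposition A.4.** *Let $c_0$ be sufficiently small, $1\le g\le T$, and $\mathcal H=(\mathbf y,\xi_{\le s_{g-2}})$. Suppose that $\mathcal W=\mathbb R^{\mathcal M_1}+\mathcal W'$, where $\dim\mathcal W'\le(g-1)K$ and $\mathcal W'$ is independent of $(\xi_1,\dots,\xi_{s_T})$ given $\mathcal H$. Then*
$$\mathbb P\Big(\max_{a>s_{g-1}}\max_v\Phi^a_{\mathcal L_v}(\xi_a)>\Lambda\Big)=o(1),$$
*uniformly over such $\mathcal W'$.*

*Proof.* Fix $a$ in block $l\ge g$. Regard $\ell$ as a function of $y$ and the $s_T$ relevant covariates. Let $\ell_a$ be its Gaussian average over the covariates after the $a$th. Then $\Phi^a$ is the product over rows of $\ell_a/\ell_{a-1}$.

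Let $V=\nabla\log\Phi^a(\xi_a)$. Its coordinates are independent given $\mathcal H$. Since $\ell\ge1/2$ and $h_l^3/d_l=\log p/n$, Proposition A.3(iii) gives
$$V_i^2\le Cc_0^2\,\frac{\log p}n\Big(1+\frac{1\{|Y_i|\le2h_l\}}{h_l}\Big).\tag{6}$$
In particular, $|V_i|\le V_*$, where $V_*^2=Cc_0^2\log p/(nh_T)=o(1)$.

Gaussian integration by parts and exchangeability within block $l$ give
$$\mathbb E(V_i\mid\mathcal H)=\mathbb E(\xi_{a,i}\mid\mathcal H)=d_l^{-1/2}\,\mathbb E(Z_{i,l}\mid\mathcal H).$$
Outside an $\mathcal H$-measurable event of negligible probability, we therefore have two facts.

- Each machine has at most $Cnh_l$ responses in $[-2h_l,2h_l]$. This follows from Chernoff's bound, since $Y$ has a bounded density.
- If $g\ge2$, then $|\mathbb E(V\mid\mathcal H)|_2\le1$. This follows from Proposition A.3(ii), the inequality $g-2\le l-2$, and Markov's inequality.

Condition on such an $\mathcal H$ and on $\mathcal W'$. Fix $v$ and a leaf $k\succeq v$. By (1), $\mathcal L_v$ lies in the orthogonal sum of $\mathbb R^{\mathcal M_1\cup\mathcal M_k}$ and a space $\mathcal L'$ of dimension
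$$D\le(g-1)K(1+\lceil\log_2m\rceil)\le Cnh_T .$$
The last inequality uses $m\le p$ and the bound on $K$ in the relevant theorem. Put $V^\circ=V-\mathbb E(V\mid\mathcal H)$. By (6) and the two facts above,
$$|P_{\mathcal L_v}V|_2^2\le Cc_0^2\log p+2+2|P_{\mathcal L'}V^\circ|_2^2 .$$
For $g=1$ this holds because $\mathcal L'=\{0\}$.

Let $\Gamma\sim Q_0$ be independent of everything else, and fix $q=1+16/\eta$. Hoeffding's lemma gives, for large $n$,
$$\mathbb Ee^{2q^3|P_{\mathcal L'}V^\circ|_2^2}=\mathbb Ee^{2q^{3/2}\Gamma^{\mathrm T}P_{\mathcal L'}V^\circ}\le\mathbb Ee^{2q^3V_*^2|P_{\mathcal L'}\Gamma|_2^2}\le e^{4q^3V_*^2D}.$$
Note that $V_*^2D\le Cc_0^2\log p$. Apply Lemma A.1 conditionally on $\xi_{<a}$ and then average. For small $c_0$, this yields
$$\mathbb E\{\Phi^a_{\mathcal L_v}(\xi_a)^{q-1}\mid\mathcal H,\mathcal W'\}\le\exp\{q^3(2+Cc_0^2\log p)\}\le p .$$
Since $\Lambda^{q-1}=p^4$, the conditional probability of exceeding $\Lambda$ is at most $p^{-3}$. A union bound over at most $2ms\le2p$ pairs $(a,v)$ finishes the proof. ∎

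### A.3 Proof of Theorem 3.7 and Theorem 3.9

It suffices to treat each of the two terms in $R_t$ and $L_t$ separately.

**The pooled terms.** Take $X\sim N(0,I_p)$ and independent unit-variance Gaussian errors with $\tau$-quantile zero. The divergence between the sample laws at $\beta$ and $\beta'$ is $N|\beta-\beta'|_2^2/2$. Since $p\ge s^2$, there are $e^{cs\log p}$ supports of size $s$ with pairwise symmetric difference at least $s/2$. Give their coordinates the value $c'\sqrt{\log p/N}$, with $c'$ small. Fano's inequality yields the first term of $R_t$, as in Raskutti et al. (2011). The $p$ singleton supports yield the first term of $L_t$.

**The round-dependent terms.** Use the auxiliary law. Place $\xi_1,\dots,\xi_{s_T}$ at uniformly random distinct positions $J_1,\dots,J_{s_T}$. Fix the public seed; all bounds below are uniform in it.

Let the center finish by writing a list of at most $2s$ indices on the board. For estimation, it lists the $2s$ largest coordinates of $\widehat\beta$ in absolute value. For selection, it lists $\widehat S$ if $|\widehat S|\le s$, and the empty set otherwise. The board now has at most $2B$ bits. Let $\Pi_g$ be its content at the $g$th aggregation, and let $\Pi_T$ be its final content.

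Write $\Omega=(\mathbf y,(\xi_a,J_a)_{a\le s_T})$. We define hybrid laws $\mathbb P^{(a)}$, for $0\le a\le s_T$, under all of which $\Omega$ has the same distribution. Under $\mathbb P^{(a)}$, the protocol receives $\mathbf y$ and a design matrix that contains $\xi_1,\dots,\xi_a$ at their positions. Its other columns are standard Gaussian and independent of $\Omega$. Thus $\mathbb P^{(s_T)}$ is the actual experiment.

*Claim.* For $1\le g\le T$, uniformly in $a\ge s_{g-1}$, the laws of $(\Pi_g,\Omega)$ under $\mathbb P^{(a)}$ and $\mathbb P^{(s_{g-1})}$ are at total variation distance $o(1)$.

Fix $g$ and $a>s_{g-1}$, and condition on $(\mathbf y,\xi_{<a},J_{<a})$. Under $\mathbb P^{(a-1)}$, the remaining $p'=p-a+1$ columns form a Gaussian matrix $G$. Under $\mathbb P^{(a)}$, they form the matrix $G'$ of Lemma A.2, with $\Phi=\Phi^a$.

A value $\pi$ of $\Pi_g$ fixes the weights $W_1,\dots,W_{g-1}$. Let $\mathcal W(\pi)$ be the span of their columns and of $\mathbb R^{\mathcal M_1}$. Let $A_k(\pi)$ be the event that machine $k$ writes each bit that $\pi$ assigns to it, when shown the preceding part of $\pi$ and the aggregates prescribed by that part. These events satisfy the hypothesis of Lemma A.2.

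Given $(\mathbf y,\xi_{\le a},J_{\le a})$, the rest of $\Omega$ is independent of $\Pi_g$ and has the same law in both hybrids. We may therefore integrate it out. Put $\mathcal E_a=\{\max_v\Phi^a_{\mathcal L_v}(\xi_a)\le\Lambda\}$. The lemma gives, for every $\psi=\psi(\Pi_g,\Omega)\in[0,1]$,
$$\mathbb E^{(a)}\psi\ge\mathbb E^{(a-1)}[\psi1_{\mathcal E_a}]-C\Lambda\sqrt{mB/p}.$$
Apply this inequality next to $\psi1_{\mathcal E_a}$, and continue down to $s_{g-1}$. The distance in the claim is then at most
$$\mathbb P^{(s_{g-1})}\Big(\bigcup_{a>s_{g-1}}\mathcal E_a^c\Big)+Cs\Lambda\sqrt{mB/p}.\tag{7}$$
The last term is $O(p^{-\eta/4})$ by Assumption 3.5.

For $g=1$, we have $\mathcal W=\mathbb R^{\mathcal M_1}$, and Proposition A.4 bounds the first term. For $g\ge2$, the event in (7) is determined by $(\Pi_{g-1},\Omega)$. By the claim for $g-1$, its probability changes by $o(1)$ when we pass to $\mathbb P^{(s_{g-2})}$. Under that law, the board is independent of $(\xi_1,\dots,\xi_{s_T})$ given $(\mathbf y,\xi_{\le s_{g-2}})$. So Proposition A.4 applies again. This proves the claim by induction.

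Now take $g=T$. Under $\mathbb P^{(s_t)}$, given the board and the earlier blocks, $S_T$ is uniform among the unused positions. The final list meets $S_T$ with probability at most $2s^2/(p-s)=o(1)$. By the claim, this probability is also $o(1)$ under the auxiliary law, and hence under the hard law. After averaging over the seed, we can fix a placement of the blocks for which it remains $o(1)$.

*Estimation.* Suppose the list misses $S_T$, and put $\vartheta=\theta_T/(2\sqrt{d_T})$. If $|\widehat\beta_j|\le\vartheta$ throughout $S_T$, the error on $S_T$ is at least $\theta_T/2$. Otherwise all $2s$ listed coordinates exceed $\vartheta$ in absolute value. At least $s$ of them lie outside $S$, so the error is again at least $\theta_T/2$. Since $\theta_T\asymp b_s^{t+3/2}$, Theorem 3.7 follows.

*Selection.* If the list misses $S_T$, then $\widehat S\ne S$. Because $\sqrt s\,b_1\to0$, the smallest nonzero coefficient is $\theta_T\asymp b_1b_s^{t+1/2}$. Theorem 3.9 follows. ∎

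### A.4 Proof of Theorem 3.6, Theorem 3.8 and Proposition 3.10

All stochastic bounds in this subsection hold with high probability. Assumptions 3.1 and 3.2 imply that $f$ is bounded and that the eigenvalues of $H$ lie in $[c,C]$.

**The initial estimator.** We follow Belloni and Chernozhukov (2011). Let $\rho_\tau$ be the check loss, and let $\mathcal Q(\Delta)$ be the average of $\rho_\tau(\varepsilon_i-X_i^{\mathrm T}\Delta)-\rho_\tau(\varepsilon_i)$ over the central fold 0. Its subgradient at zero has $\ell_\infty$-norm at most $\lambda_0/2$. Hence, if $\beta^*+\Delta$ has penalized loss no larger than that of $\beta^*$, then
$$|\Delta|_1\le4\sqrt s|\Delta|_2,\qquad\mathcal Q(\Delta)\le\sqrt s\lambda_0|\Delta|_2 .$$
Suppose $|\widehat\beta_0-\beta^*|_2>\varrho:=A\sqrt s\lambda_0$. Convexity gives such a $\Delta$ with $|\Delta|_2=\varrho$. On this sphere, $\mathbb E\mathcal Q(\Delta)\ge\frac12\Delta^{\mathrm T}H\Delta-C\varrho^3\ge c\varrho^2$.

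Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $x>0$,
$$\mathbb E\exp\Big\{x\sup_{|\Delta|_1\le4\sqrt s\varrho}|\mathcal Q-\mathbb E\mathcal Q|\Big\}\le2p\exp(Cx^2s\varrho^2/n).$$
So the supremum is at most $C\varrho\sqrt{s\log p/n}$. This forces $\varrho\le C\sqrt s\lambda_0$, a contradiction for large $A$. Thus $|\widehat\beta_0-\beta^*|_2\le CR_0$.

**One round.** Condition on the earlier folds, and suppose that $\delta=\widehat\beta_{g-1}-\beta^*$ satisfies $|\delta|_2\le CR_{g-1}$. With $e=\widehat G-\widehat D\delta$, the objective at $\beta^*+\Delta$ minus its value at $\beta^*$ is
$$\tfrac12\Delta^{\mathrm T}\widehat D\Delta+e^{\mathrm T}\Delta+\lambda_g(|\beta^*+\Delta|_1-|\beta^*|_1).\tag{8}$$
The Lipschitz condition and sub-Gaussian moments give
$$|\mathbb E\widehat G-H\delta|_2\le C|\delta|_2^2,\qquad\|\mathbb E\widehat D-H\|_{op}\le C(b+|\delta|_2).\tag{9}$$
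For fixed unit vectors $u,v$, each summand of $u^{\mathrm T}\widehat Dv$ has $j$th absolute moment at most $j!\,C^jb^{1-j}$. Bernstein's inequality yields
$$\mathbb P\Big(|u^{\mathrm T}(\widehat D-\mathbb E\widehat D)v|>C\sqrt{x/(nb)}\Big)\le2e^{-x},\qquad0<x\le nb.\tag{10}$$

Write $e=e_1+e_2$ with $e_2=\mathbb Ee$. As in Tan, Wang and Zhou (2022), we measure the smoothing bias in $\ell_2$. By (9), (10) and a sub-Gaussian bound for the coordinates of $\widehat G$,
$$|e_1|_\infty\le C\sqrt{\frac{\log p}N}+C|\delta|_2\sqrt{\frac{\log p}{nb}},\qquad|e_2|_2\le C(b+|\delta|_2)|\delta|_2.\tag{11}$$

*Proof of Theorem 3.6.* For $b=b_s$, we have $\sqrt{\log p/(nb)}=b_s/\sqrt s$, $|\delta|_2=o(b_s)$ and $b_sR_{g-1}\le R_g$. For large $C_g$, (11) thus gives $|e_1|_\infty\le\lambda_g/2$ and $|e_2|_2\le\sqrt s\lambda_g$. Whenever (8) is nonpositive,
$$\tfrac12\Delta^{\mathrm T}\widehat D\Delta+\tfrac12\lambda_g|\Delta|_1\le3\sqrt s\lambda_g|\Delta|_2.\tag{12}$$
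In particular, $|\Delta|_1\le6\sqrt s|\Delta|_2$.

Apply (10) with $x=Cs\log p$ on a net for each support of size $2s$. This gives $|v^{\mathrm T}(\widehat D-\mathbb E\widehat D)v|\le Cb_s$ for all $2s$-sparse unit vectors. Lemma 12 of Loh and Wainwright (2012) states that if $|v^{\mathrm T}\Gamma v|\le\epsilon$ for all such vectors, then $|v^{\mathrm T}\Gamma v|\le27\epsilon(|v|_2^2+|v|_1^2/s)$ for all $v$. Together with (9), this gives $\Delta^{\mathrm T}\widehat D\Delta\ge c|\Delta|_2^2$.

By (12), the set on which (8) is nonpositive lies in a ball of radius $C\sqrt s\lambda_g\le CR_g$. A minimizer therefore exists and lies in this ball. Induction on $g$ completes the proof. ∎

*Proof of Theorem 3.8.* We use the primal–dual witness method of Wainwright (2009). Since $r<1/3$, we have $sb_1\to0$. In the last round, $|\delta|_2\le CR_{t-1}=o(b_1)$. So (11) gives
$$|e|_\infty\le C\big(\sqrt{\log p/N}+b_1R_{t-1}\big)\le CL_t .$$
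Choose $C_t$ so that $|e|_\infty\le\alpha\lambda_t/5$.

By (9) and (10), every entry of $E=\widehat D-H$ is at most $Cb_1$ in absolute value. The columns of $E$ indexed by $S$ thus have row norm $o(1)$, and $\|\widehat D_{S\times S}^{-1}\|_\infty\le2M$. With $A=H_{S^c\times S}H_{S\times S}^{-1}$,
$$\widehat D_{S^c\times S}\widehat D_{S\times S}^{-1}=A+(E_{S^c\times S}-AE_{S\times S})\widehat D_{S\times S}^{-1}.$$
This matrix has row norm at most $1-\alpha/2$.

The minimizer of (8) among vectors supported on $S$ satisfies $\Delta_S=-\widehat D_{S\times S}^{-1}(e_S+\lambda_tz)$ with $|z|_\infty\le1$. On $S^c$, the gradient of the smooth part is bounded by $(1-\alpha/2)\lambda_t+2|e|_\infty<\lambda_t$. This vector is therefore the unique global minimizer, and $|\Delta|_\infty\le4M\lambda_t$. ∎

*Proof of Proposition 3.10.* Now $H=f(0)\Sigma$. Suppose that $|\delta|_2\le CR$, where $R$ is the claimed rate after the previous round. Then $\sqrt{s\log p/N}\le R\le2a_n$.

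Let $\widehat f$ be the average of $(2R)^{-1}1\{|Y_i-X_i^{\mathrm T}\widehat\beta_{g-1}|\le R\}$ over fold $g$ of all machines. This costs one more bit per observation. The Lipschitz condition and Bernstein's inequality give
$$|\widehat f-f(0)|\le C\big(R+\sqrt{\log p/(NR)}\big)=o(1).$$
Use $\widehat D=\widehat f\,\widehat\Sigma$, where $\widehat\Sigma$ is the second-moment matrix of the central fold. If $\Sigma$ is known, take $\widehat\Sigma=\Sigma$. Then $e=e_1+e_2$, where
$$e_1=\widehat G-\mathbb E\widehat G-\widehat f(\widehat\Sigma-\Sigma)\delta,\qquad e_2=\mathbb E\widehat G-H\delta-(\widehat f-f(0))\Sigma\delta .$$
These satisfy
$$|e_1|_\infty\le C\big(\sqrt{\log p/N}+R\sqrt{\log p/n}\big),\qquad|e_2|_2\le C\big(R^2+\sqrt{\log p/N}\big).$$
The term $R\sqrt{\log p/n}$ is absent when $\Sigma$ is known. The net argument above gives the same restricted eigenvalue bound for $\widehat\Sigma$. With the penalty chosen to match these bounds, (12) gives the new error $C(\sqrt{s\log p/N}+a_nR)$. For known $\Sigma$, it gives $C(\sqrt{s\log p/N}+R^2)$. Induction completes the proof. ∎

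## B. Comparison to the Competitors

The table lists the round-dependent terms for errors that may depend on the covariates. Logarithms and the pooled terms are omitted.

| | Wang and Shen (2024) | This paper |
|---|---|---|
| $\ell_2$-error | $s^{(5t+3)/6}n^{-(2t+3)/6}$ | $s^{(2t+3)/6}n^{-(2t+3)/6}$ |
| Beta-min level | $s^{5t/6}n^{-(2t+3)/6}$ | $s^{(2t+1)/6}n^{-(2t+3)/6}$ |
| Sparsity $s\le n^r$, estimation | $r<1/3$ | $r<1$ |
| Sparsity $s\le n^r$, support recovery | $r<1/3$ | $r<1/3$ |
| Lower bound | none | matching, under Assumption 3.5 |
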